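# One Bit Squares the Condition Number: The Optimal Depth of Binary Unrolled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many extra layers does an unrolled solver need when its weights are one-bit? We answer this for the physics-inspired binary networks of Eamaz, Yeganegi and Soltanalian, whose weights equal $\pm\lambda$ on a fixed mask and share a single scale $\lambda$. If the mask has $d$ entries per row, the least depth that solves every smooth strongly convex problem of condition number $\kappa$ to relative error $\varepsilon\le1/\kappa$ is
$$\Theta\big(\kappa\min\{\kappa,\sqrt d\}\log(1/\varepsilon)\big).$$
Quadratic programs alone force this depth if the dimension is polynomially large or some layer has bounded gain. With a separate scale in every layer, the optimal depth of wide dense networks on quadratic programs is $\Theta(\kappa\log(1/\varepsilon))$. In both cases, dense binarization replaces $\kappa$ by $\kappa^2$ in the rate of the corresponding gradient method.

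## 1 Introduction

Algorithm unrolling turns the iterations of a solver into trainable layers [2]. With suitable real weights, such networks converge linearly [3]. Eamaz, Yeganegi and Soltanalian [1] compress them by keeping only the signs of the weights, one global scale, and a pattern of zeros dictated by the problem. Their experiments suggest that additional layers recover the lost accuracy. Their theory treats quadratic programs on a fixed support whose matrix varies from sample to sample. It assumes that each layer is a contraction, and it does not determine how many layers are needed.

For real weights, the answer on quadratic programs is classical. Chebyshev step sizes give depth $O(\sqrt\kappa\log(1/\varepsilon))$ [4], and polynomial arguments give matching lower bounds, even for matrix-valued steps [5]. These lower bounds do not depend on the weight alphabet.

The closest work on low-bit depth is Soltanalian's [6]. It studies the emulation of a fixed target map over a fixed horizon and obtains errors of order $1/\text{depth}$, with matching examples. Here the scale and the horizon are free, and one network must solve a whole class of problems.

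### 1.1 Motivations and Contributions

A dense sign matrix is nearly orthogonal to the identity, so one binary layer is a poor gradient step. We ask how well an arbitrary sequence of such layers can do. To our knowledge, no earlier work determines this depth or its dependence on the condition number.

**1) The optimal depth for every regular mask.** Theorem 1 gives matching upper and lower bounds. The lower bound covers all signs, thresholds and scales, and therefore every training method.

**2) Convergence beyond layer-wise contraction.** Over the full problem class, the contraction hypothesis of [1] cannot hold for the undamped update once $\kappa\ge2$ and $d\ge9$. We obtain linear convergence with no error floor by pairing layers. Using opposite steps to create a second-order drift is the slingshot mechanism of Shugart and Altschuler [7] for min-max problems. We adapt it to sign matrices on a mask and prove that it is optimal.

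**3) The price of a single scale.** In wide dense networks, sharing the scale multiplies the optimal depth by a factor of order $\kappa$. Separate scales still do not restore the Chebyshev rate (Theorem 2).

**4) Structural zeros save layers.** Compared with a wide dense network, a mask with $d\le\kappa^2$ reduces the optimal depth by a factor of order $\kappa/\sqrt d$.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\log^+=\max\{\log,0\}$. The transpose $\top$ involves no conjugation. The letters $c,C,C_1,\dots$ denote positive absolute constants.

## 2 One-Bit Algorithm Unrolling

Fix $0<r<L$ with $\kappa=L/r\ge2$. Let $\mathcal H$ be the set of real symmetric $s\times s$ matrices with spectrum in $[r,L]$. The analysis in [1] confines the iterates to a fixed support of size $s$, and we work on that support. We consider two classes of objectives.

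- The class $\mathcal Q$ consists of the energies $f(x)=\frac12x^\top Qx-b^\top x$ of [1], with $Q\in\mathcal H$ and $b\in\mathbb R^s$.
- The class $\mathcal F\supset\mathcal Q$ consists of all $C^2$ functions whose Hessian lies in $\mathcal H$ everywhere.

A *mask of degree $d$* is a symmetric set of matrix positions that contains the diagonal and has $d$ positions in each row. Examples are the dense mask ($d=s$), block-diagonal masks with blocks of size $d$, and symmetric periodic stencils. Let $\mathcal B$ be the set of matrices, symmetric or not, that equal $\pm1$ on the mask and $0$ elsewhere.

A *one-bit network* of depth $K\ge1$ computes
$$x_0=0,\qquad x_k=\mathcal T_{\theta_k}\big(x_{k-1}-W_k\nabla f(x_{k-1})\big),\qquad W_k\in\lambda_k\mathcal B,\tag{1}$$
where $\lambda_k>0$ and $\mathcal T_\theta$ is soft or hard thresholding at level $\theta\ge0$. The parameters do not depend on $f$. The network has a *single scale* if all $\lambda_k$ equal one value $\lambda$. On $\mathcal Q$, this is the update of [1] with damping parameter $\delta=1$, where our $W_k$ is their $W_k^\top$. The weights satisfy
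$$|\operatorname{tr}W_k|\le\lambda_ks,\qquad\|W_k\|_F^2=\lambda_k^2sd,\qquad\|W_k\|\ge\lambda_k\sqrt d.\tag{2}$$

**Definition 1.** Let $x^{\rm opt}$ denote the minimizer of $f$. The convergence factor on a class $\mathcal C\in\{\mathcal Q,\mathcal F\}$ is
$$\operatorname{Cvg}_{\mathcal C}(K)=\sup_{f\in\mathcal C,\ x^{\rm opt}\ne0}\frac{\|x_K-x^{\rm opt}\|}{\|x^{\rm opt}\|}.$$

**Lemma 1.** *Setting all thresholds to zero does not increase $\operatorname{Cvg}_{\mathcal C}(K)$.*

We therefore take zero thresholds in all subsequent proofs. In that case
$$\operatorname{Cvg}_{\mathcal Q}(K)=\max_{Q\in\mathcal H}\|P(Q)\|,\qquad P(X)=(I-W_KX)\cdots(I-W_1X).\tag{3}$$

The guarantee in [1] requires a number $\alpha<1$ that bounds $\|\delta I-W_kQ\|$. For solutions of norm at most $B$, it gives error at most $\alpha^KB+\frac{1-\delta}{1-\alpha}B$.

**Proposition 1.** *If $\sqrt d\ge\frac{\kappa+1}{\kappa-1}$, then $\max_{Q\in\mathcal H}\|\delta I-WQ\|\ge\delta$ for all $\delta,\lambda>0$ and $W\in\lambda\mathcal B$.*

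When $Q$ ranges over all of $\mathcal H$, that hypothesis thus fails for $\delta=1$. For $\delta<1$, the resulting bound is at least $B$, which the zero output already achieves. Several layers must be analyzed together. Appendix A proves Lemma 1 and Proposition 1.

## 3 Optimal Depth with a Single Scale

The progress available per layer is governed by
$$\gamma(\lambda)=\lambda r+d\lambda^2r^2.$$
The first term comes from the diagonal of the weights. The second comes from the interaction of the remaining entries across layers.

• **Achievability.** A periodic choice of signs attains both terms.

**Lemma 2.** *There is an absolute constant $m$ with the following property. For every mask and every $\lambda\le1/(170L\sqrt d)$, some sequence in $\lambda\mathcal B$ of period $2m$ satisfies*
$$\operatorname{Cvg}_{\mathcal F}(K)\le\sqrt\kappa\,\exp\big(-\gamma(\lambda)K/(32m^2)\big)\quad\text{whenever }2m\mid K.$$

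• **Converse at a given scale.** No choice of signs has a rate of larger order.

**Lemma 3.** *Every network with single scale $\lambda$ satisfies $\operatorname{Cvg}_{\mathcal Q}(K)\ge\exp(-56\gamma(\lambda)K)$.*

• **Large scales.** A network might use a large scale, let its iterates grow, and cancel the growth in later layers. Excluding this is the main difficulty.

**Lemma 4.** *There are absolute constants $M_0,C_0$ such that a single-scale network satisfies $\lambda L\sqrt d\le M_0$ in each of the following cases:*

1. *$\operatorname{Cvg}_{\mathcal F}(K)\le1$;*
2. *$\operatorname{Cvg}_{\mathcal Q}(K)\le1$ and $s\ge C_0K^5$.*

Appendices C, D and E prove these lemmas. Appendix B combines them into the main result.

**Theorem 1.** *Fix a mask of degree $d$ and $0<\varepsilon\le1/\kappa$, and put*
$$K_\star=\kappa\min\{\kappa,\sqrt d\}\log(1/\varepsilon).$$

*(a) Some single-scale network of depth $K\le CK_\star$ has $\operatorname{Cvg}_{\mathcal Q}(K)\le\operatorname{Cvg}_{\mathcal F}(K)\le\varepsilon$.*

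*(b) Every single-scale network with $\operatorname{Cvg}_{\mathcal F}(K)\le\varepsilon$ has $K\ge cK_\star$.*

*(c) Every single-scale network with $\operatorname{Cvg}_{\mathcal Q}(K)\le\varepsilon$ has $K\ge cK_\star$, provided that $s\ge C_0K_\star^5$ or that $\|I-LW_k\|\le10$ for at least one $k$.*

The number $10$ can be replaced by any constant, at the cost of changing $c$. The network in (a) satisfies this bound in every layer.

## 4 Towards Acceleration with Layer-Wise Scales

Layer-wise scales cost only $K$ real numbers, and they permit Chebyshev schedules. They reduce the depth, but the condition number is still squared.

**Theorem 2.** *Let $0<\varepsilon\le1/\kappa$.*

*(a) For the dense mask in any dimension, some one-bit network of depth $K\le C\kappa\log(1/\varepsilon)$ has $\operatorname{Cvg}_{\mathcal Q}(K)\le\varepsilon$.*

*(b) Every one-bit network on a mask of degree $d$, with arbitrary scales, satisfies*
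$$\operatorname{Cvg}_{\mathcal Q}(K)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^K-\frac{(CK)^K}{\sqrt d}.$$
*In particular, for $d\ge d_0(\kappa,\varepsilon)$, error $\varepsilon$ requires $K\ge\frac18\kappa\log(1/\varepsilon)$.*

The proof is in Appendix F. Table 1 summarizes the two theorems.

**Table 1.** Order of the optimal depth on $\mathcal Q$, divided by $\log(1/\varepsilon)$, for sufficiently large $s$.

| Weights | Layer-wise scales | Single scale |
|---|---|---|
| Diagonal, $d=1$ (includes gradient descent) | $\sqrt\kappa$ (classical) | $\kappa$ |
| Dense one-bit, $d=s$ | $\kappa$ | $\kappa^2$ |

## 5 Illustrations

• **An explicit dense network.** Let $s$ be a power of two and let $H$ be the symmetric Sylvester–Hadamard matrix. Alternate the weights $\lambda H$ and $-\lambda H$, with $\lambda^2=2/(s(L^2+r^2))$. Each pair multiplies the error by
$$Q^{-1/2}(I-\lambda^2Z^2)Q^{1/2},\qquad Z=Q^{1/2}HQ^{1/2}.$$
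The spectrum of $Z^2$ lies in $[sr^2,sL^2]$, so $\|I-\lambda^2Z^2\|\le\frac{\kappa^2-1}{\kappa^2+1}$. Hence at most $\kappa^2\log(\sqrt\kappa/\varepsilon)+2$ layers suffice on $\mathcal Q$. For large $s$, no training method improves this depth by more than a constant factor.

• **Binary versus ternary.** A dense ternary layer can represent $\lambda I$, so single-scale ternary networks reach depth $O(\kappa\log(1/\varepsilon))$. Dense single-scale binary networks need at least $c\min\{\kappa,\sqrt s\}$ times as many layers on $\mathcal F$. A mask of bounded degree removes this disadvantage. This gives a worst-case reason for combining binarization with structural zeros, as [1] does.

## References

[1] A. Eamaz, F. Yeganegi, M. Soltanalian. Physics-inspired binary neural networks: Interpretable compression with theoretical guarantees. arXiv:2502.01908.

[2] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.

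[3] X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. NeurIPS, 2018.

[4] D. Young. On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys. 32, 1953.

[5] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.

[6] M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390.

[7] H. Shugart, J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.

[8] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. Adv. Math. 375, 2020.

[9] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math. 182, 2015.

[10] A. Jadbabaie, A. Saberi, S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.

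[11] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform I. Comm. Pure Appl. Math. 14, 1961.

[12] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, M. Tiba. Flat Littlewood polynomials exist. Ann. of Math. 192, 2020.

[13] S. Steinerberger. A note on approximate Hadamard matrices. arXiv:2402.13202.

## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* If $f\in\mathcal C$ and $a>0$, then $f_a(x)=a^2f(x/a)$ belongs to $\mathcal C$ and has minimizer $ax^{\rm opt}$. The iterates on $f_a$, divided by $a$, are the iterates on $f$ with thresholds $\theta_k/a$. Thresholding at level $\theta$ moves a vector by at most $\theta\sqrt s$, and $\nabla f$ is continuous. As $a\to\infty$, the relative error on $f_a$ therefore tends to the relative error of the zero-threshold network on $f$. ∎

*Proof of Proposition 1.* Let $w=W^\top e_1$, so that $\|w\|=\lambda\sqrt d$. Choose a symmetric orthogonal matrix $R$ with $Re_1=-w/\|w\|$, and put $Q=\frac{L+r}2I+\frac{L-r}2R\in\mathcal H$. Then
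$$e_1^\top WQe_1\le\tfrac{L+r}2\lambda-\tfrac{L-r}2\lambda\sqrt d\le0.$$
The first diagonal entry of $\delta I-WQ$ is therefore at least $\delta$. ∎

## B Proof of Theorem 1

Put $\kappa_d=\kappa\min\{\kappa,\sqrt d\}$. For $\lambda=a/(L\sqrt d)$ we have
$$\frac{\min\{a,a^2\}}{\kappa_d}\le\gamma(\lambda)=\frac a{\kappa\sqrt d}+\frac{a^2}{\kappa^2}\le\frac{a+a^2}{\kappa_d}.$$

For (a), apply Lemma 2 with $a=1/170$ and use $\log(\sqrt\kappa/\varepsilon)\le\frac32\log(1/\varepsilon)$. Rounding $K$ up to a multiple of $2m$ changes only the constant, since $K_\star\ge1$.

For (b) and (c), we may assume $K\le K_\star$. Then $a$ is bounded by an absolute constant. This follows from Lemma 4, except under the last hypothesis of (c), where (2) gives $a\le\|LW_k\|\le11$. Lemma 3 now yields $K\ge\log(1/\varepsilon)/(56\gamma(\lambda))\ge cK_\star$. ∎

## C Convergence Analysis for Paired Layers

### C.1 Choice of Signs

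A *signing* is a symmetric matrix equal to $\pm1$ on the off-diagonal positions of the mask and to $0$ elsewhere. We use two published results.

- **Rank-one discrepancy [8].** For any vectors $u_e$ there are signs $\sigma_e$ with $\|\sum\sigma_eu_eu_e^*\|\le4\|\sum(u_eu_e^*)^2\|^{1/2}$.
- **Paving [9].** For each $\eta>0$ there is an integer $q$ such that every self-adjoint matrix $T$ with zero diagonal admits coordinate projections $\Pi_1,\dots,\Pi_q$, summing to $I$, with $\|\Pi_iT\Pi_i\|\le\eta\|T\|$.

**Lemma 5.** *For an absolute constant $m$, every mask has signings $A_1,\dots,A_m$ with*
$$\|A_j\|\le16\sqrt{d-1},\qquad\frac1m\sum_jA_j^2\succeq\frac{d-1}2I.$$

*Proof.* The case $d=1$ is trivial. Otherwise, assign $u_e=e_i+e_j$ to each off-diagonal pair $e=\{i,j\}$ of the mask. Then $\|\sum(u_eu_e^\top)^2\|\le4(d-1)$, so some signed sum $\sum\sigma_eu_eu_e^\top$ has norm at most $8\sqrt{d-1}$. Deleting its diagonal gives a signing $A$ with $\|A\|\le16\sqrt{d-1}$. Such signings are known; see [10] for better constants.

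The matrix $T=A^2-(d-1)I$ has zero diagonal and norm at most $256(d-1)$. Pave it with $\eta=1/512$, and add zero projections until their number $m$ is a power of two. Let $(h_{ji})$ be a Hadamard matrix of order $m$. Put $\Sigma_j=\sum_ih_{ji}\Pi_i$ and $A_j=\Sigma_jA\Sigma_j$. These are signings with the same norm as $A$, and
$$\frac1m\sum_jA_j^2=\sum_i\Pi_iA^2\Pi_i=(d-1)I+\sum_i\Pi_iT\Pi_i\succeq\frac{d-1}2I.\qquad∎$$

### C.2 Proof of Lemma 2

One period consists of the pairs $\lambda(I+A_j),\ \lambda(I-A_j)$ for $j=1,\dots,m$. These weights lie in $\lambda\mathcal B$, and $\lambda L(1+\|A_j\|)\le1/10$.

• **One pair.** Start at $x$, with $g=\nabla f(x)$, and write $A=A_j$. After the first layer the gradient is $g-\lambda Q(I+A)g$, where $Q\in\mathcal H$ is the Hessian averaged along that step. The pair therefore ends at $x-h$, where
$$h=2\lambda g-\lambda^2(I-A)Q(I+A)g.$$
Set $D=\lambda\|g\|^2+\lambda^2\|Q^{1/2}Ag\|^2$. Since $A$ and $Q$ are symmetric,
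$$g^\top h=2\lambda\|g\|^2-\lambda^2g^\top Qg+\lambda^2\|Q^{1/2}Ag\|^2\ge D.$$
Moreover,
$$\|h\|\le2.1\lambda\|g\|+0.1\lambda L^{-1/2}\|Q^{1/2}Ag\|,$$
which gives $L\|h\|^2\le D$ because $\lambda L\le1/10$. By smoothness,
$$f(x-h)\le f(x)-g^\top h+\tfrac L2\|h\|^2\le f(x)-D/2.\tag{4}$$

• **One period.** Start the period at $x$. Let $g_j,h_j,D_j$ be the above quantities for pair $j$, and let $\Delta=\sum_jD_j$. Then
$$\|g_j-g_1\|^2\le L^2\Big(\sum_i\|h_i\|\Big)^2\le mL\Delta.$$
The positive matrices $R_j=\lambda I+\lambda^2rA_j^2$ satisfy $\|R_j\|\le1/L$ and $g_j^\top R_jg_j\le D_j$. Hence $g_1^\top R_jg_1\le2D_j+2m\Delta$. Summing over $j$ and applying Lemma 5 gives
$$m\Big(\lambda+\frac{d-1}2\lambda^2r\Big)\|g_1\|^2\le4m^2\Delta.$$
The bracket is at least $\gamma(\lambda)/(2r)$, and strong convexity gives $\|g_1\|^2\ge2r(f(x)-\min f)$. By (4), each period multiplies $f-\min f$ by at most $1-\gamma(\lambda)/(8m)$. The lemma follows from
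$$\tfrac r2\|x-x^{\rm opt}\|^2\le f(x)-\min f\le\tfrac L2\|x-x^{\rm opt}\|^2.\qquad∎$$

## D Proof of Lemma 3

For $w\in\mathbb C$, let $\phi(w)=\int_1^2\log|1-uw|\,du$. We claim that
$$\phi(w)\ge-\tfrac32\operatorname{Re}w-56|w|^2.\tag{5}$$
For $|w|\le1/4$, integrate the inequality $\log|1-z|\ge-\operatorname{Re}z-|z|^2$, which holds for $|z|\le1/2$. For $|w|>1/4$,
$$\phi(w)\ge\log|w|+\int_{-1/2}^{1/2}\log|u|\,du\ge-1-3\log2>-3.1,$$
whereas the right side of (5) is at most $-50|w|^2<-3.1$.

Since $\kappa\ge2$, we have $urI\in\mathcal H$ for $u\in[1,2]$. Let $z_{k1},\dots,z_{ks}$ be the eigenvalues of $W_k$. Using (2), (3), (5) and Schur's inequality $\sum_i|z_{ki}|^2\le\|W_k\|_F^2$, we obtain
$$s\log\operatorname{Cvg}_{\mathcal Q}(K)\ge\int_1^2\log|\det P(urI)|\,du=\sum_{k,i}\phi(rz_{ki})\ge-Ks\big(\tfrac32\lambda r+56d\lambda^2r^2\big).\qquad∎$$

• **Note.** This proof uses only multiples of the identity, which respect every mask. Since $\|P\|_F^2/s\ge|\det P|^{2/s}$, it also bounds the mean squared error over isotropic $b$ for some such $Q$.

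## E Analysis of Large Scales

In this appendix, replace $f$ by $f/L$ and $W_k$ by $LW_k$. Thus $L=1$ and $r\le1/2$.

### E.1 Proof of Lemma 4 for Smooth Objectives

Fix a smooth function $\chi$ on $\mathbb R$ with $\chi(0)=1$ that vanishes on $[1/16,\infty)$. For a unit vector $u$, put $\psi_u(y)=\chi(\|y\|^2)\,u^\top y$. Then $\nabla\psi_u(0)=u$, and $a\|\nabla^2\psi_u\|\le1/4$ everywhere for a constant $a>0$ independent of $s$ and $u$.

Suppose $\lambda\sqrt d\ge2/a$. Choose $z_0\ne0$ and define
$$z_{k+1}=z_k-W_{k+1}\big(\tfrac34z_k+a\|z_k\|u_k\big).$$
Here $u_k$ is a top right singular vector of $W_{k+1}$, with its sign chosen so that $\|z_{k+1}\|\ge a\|W_{k+1}\|\|z_k\|\ge2\|z_k\|$. Writing $z=x+z_0$, set
$$f(x)=\tfrac38\|z\|^2+a\sum_{k=0}^{K-1}\|z_k\|^2\,\psi_{u_k}\Big(\frac{z-z_k}{\|z_k\|}\Big).$$
The summands are supported in the disjoint shells $\frac34\|z_k\|\le\|z\|\le\frac54\|z_k\|$. Thus the Hessian has spectrum in $[1/2,1]$, the minimizer is at $z=0$, and the network's errors are exactly the vectors $z_k$. It follows that $\operatorname{Cvg}_{\mathcal F}(K)\ge2^K>1$. ∎

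### E.2 Three Estimates for Matrix Products

For quadratic objectives, one matrix $Q$ must defeat all layers at once. We show that it exists by evaluating $P$ at random complex symmetric matrices. In Lemmas 6 and 7, the $W_k$ are arbitrary real matrices such that $\|P(Q)\|\le1$ on $\mathcal H$.

**Lemma 6.** *Every complex matrix $X=X^\top$ satisfies $\|P(X)\|\le(13+16\|X\|)^{2K}$.*

*Proof.* Write $X=\frac34I+X_1+iX_2$, where $X_1,X_2$ are real symmetric of norm at most $\nu=\frac34+\|X\|$. For unit vectors $u,v$, the polynomial
$$p(z_1,z_2)=u^*P\Big(\tfrac34I+\frac{z_1X_1+z_2X_2}{8\nu}\Big)v$$
has modulus at most $1$ on $[-1,1]^2$. Bernstein's classical growth estimate gives $|q(z)|\le(1+2|z|)^K\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $K$. Apply it in each variable at the point $(8\nu,8i\nu)$. ∎

**Lemma 7.** *With $C_1=32e\cdot29^4$, we have $\prod_k\max\{1,\|W_k\|/K\}\le C_1^K$.*

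*Proof.* Let $U$ be a real matrix with $n\le2K$ orthonormal columns whose span contains a top left and right singular pair of each $W_k$. Let $G$ be an $n\times2$ matrix of independent standard complex Gaussians, and put
$$X=UGG^\top U^\top/\|G\|_F^2.$$
This matrix is symmetric, has norm at most $1$, and has rank at most $2$. The matrix $P(zX)$ fixes $\ker X$ pointwise, so all but at most two of its eigenvalues equal $1$. Lemma 6 gives $|\det P(zX)|\le29^{4K}$ for $|z|=1$. Applying Jensen's formula to the factors $\det(I-zW_kX)$ yields
$$\sum_k\log^+\rho(W_kX)\le4K\log29.\tag{6}$$

Fix $k$ with $w=\|W_k\|>0$. Write $U^\top W_kU=S+A$, with $S$ symmetric and $A$ skew-symmetric, so that $\|S+A\|=w$. For the $2\times2$ matrix $Z=G^\top(S+A)G$, we have $\rho(W_kX)=\rho(Z)/\|G\|_F^2$.

We use three facts. The law of $G$ is invariant under real orthogonal changes of basis. By subharmonicity, setting some entries of $G$ to zero cannot increase $\mathbb E\log|p(G)|$ for a polynomial $p$. Finally, $\mathbb E\log|G_{11}|^2>-1$.

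- If $\|S\|\ge w/4$, choose a basis with $|S_{11}|=\|S\|$. Keeping only $G_{11}$ reduces $\operatorname{tr}Z$ to $S_{11}G_{11}^2$.
- Otherwise $\|A\|\ge3w/4$. Choose a basis with $A_{12}=\|A\|$. Keeping only $G_{11}$ and $G_{22}$ reduces $\det Z$ to $(A_{12}^2+S_{11}S_{22}-S_{12}^2)G_{11}^2G_{22}^2$. The coefficient is at least $9w^2/16-w^2/16=w^2/2$.

Since $\rho(Z)\ge\max\{|\operatorname{tr}Z|/2,\ |\det Z|^{1/2}\}$, both cases give $\mathbb E\log\rho(Z)\ge\log(w/(8e))$. Also, $\mathbb E\log\|G\|_F^2\le\log(4K)$. Therefore
$$\mathbb E\log^+\rho(W_kX)\ge\log^+(w/K)-\log(32e).$$
This holds trivially for $w=0$ too. Taking expectations in (6) completes the proof. ∎

The next estimate shows that a complex Gaussian matrix acts on a low-degree polynomial of its own entries almost as it would on an independent vector.

**Lemma 8.** *Let $G$ be an $N\times N$ matrix of independent standard complex Gaussians, and let $X=(G+G^\top)/\sqrt{2N}$. Let $v$ be a $\mathbb C^N$-valued holomorphic polynomial of degree at most $K$ in the entries of $G$. For every real $N\times N$ matrix $Y$,*
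$$\Big|\,\mathbb E\|YXv\|^2-\frac{\|Y\|_F^2}N\,\mathbb E\|v\|^2\Big|\le\frac{(2K+1)\|Y\|^2}N\,\mathbb E\|v\|^2.$$

*Proof.* Write $X=\sum_aG_aE_a$, where $E_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt{2N}$, and let $H=Y^\top Y$. On holomorphic polynomials, multiplication by $G_a$ is adjoint to $\partial_a$ in the Gaussian inner product [11]. Consequently,
$$\mathbb E\|YXv\|^2=\sum_a\mathbb E\,v^*E_aHE_av+\sum_{a,b}\mathbb E\,(\partial_bv)^*E_aHE_b\,\partial_av.$$
Direct multiplication gives $\sum_aE_aHE_a=(\operatorname{tr}(H)I+H)/N$. This produces the main term and an error of at most $\|H\|\,\mathbb E\|v\|^2/N$.

With $u_{ijl}=\frac12(\partial_{ij}+\partial_{ji})v_l$, the second sum equals
$$\frac2N\,\mathbb E\sum_{i,j,p,q}\overline{u_{pqi}}\,H_{jp}\,u_{ijq}.$$
Bound the sum over $j,p$ using $\|H\|$, and then apply Cauchy–Schwarz over $i,q$. The modulus is at most $\frac2N\|H\|\sum_a\mathbb E\|\partial_av\|^2$. Euler's identity and the orthogonality of homogeneous components give $\sum_a\mathbb E\|\partial_av\|^2\le K\,\mathbb E\|v\|^2$. ∎

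### E.3 Proof of Lemma 4 for Quadratic Objectives

Let $M\ge8$ be an integer constant, fixed at the end, and put $C_0=384C_1^4M^2$. Suppose that $\lambda\sqrt d>M$. Set $\tau=M/(\lambda\sqrt d)<1$, so that $\|\tau W_k\|_F^2=M^2s$.

• **Removing the large singular values.** Put $j=96M^2K^2$. Let $\mathcal E$ be the span of the top $j$ right singular vectors of all the $W_k$, so that $\dim\mathcal E\le jK\le s/2$. Let $V$ have $N\ge s/2$ orthonormal columns spanning $\mathcal E^\perp$. Define
$$Y_k=\tau V^\top W_kV,\qquad\omega_k=\|Y_k\|_F/\sqrt N.$$
Then $\|Y_k\|^2\le M^2s/j$, and hence
$$(2K+1)\|Y_k\|^2/N\le1/(16K).\tag{7}$$
By Lemma 7, at least $K/2$ layers have $\|W_k\|\le C_1^2K$. For those layers,
$$\|Y_k\|_F^2\ge M^2s-2jK(C_1^2K)^2\ge M^2s/2,$$
so $\omega_k\ge M/2$.

• **Choosing a level away from all $\omega_k$.** Draw $y$ uniformly from $[1,2]$. The probability that $|y-\omega_k|<1/(8K)$ for some $k$ is at most $1/4$. Each variable $\log^+(1/|y-\omega_k|)$ has mean at most $2$, so their sum exceeds $4K$ with probability at most $1/2$. We can therefore fix $y\in[1,2]$ with
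$$\min_k|y-\omega_k|\ge\frac1{8K},\qquad\prod_k|y-\omega_k|\ge e^{-4K}(M/4)^{K/2}.\tag{8}$$

• **Lower bound on the product.** Take $X$ as in Lemma 8. Let $v_0$ be a constant unit vector and put $v_k=(I-Y_kX/y)v_{k-1}$. Write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$ and
$$t_k=\|Y_kXv_{k-1}\|_{L^2}/\|v_{k-1}\|_{L^2}.$$
Lemma 8, (7) and (8) give
$$|t_k^2-\omega_k^2|\le\frac1{16K}\le\tfrac12|y^2-\omega_k^2|.$$
In particular $y+t_k\le2(y+\omega_k)$, and so $|y-t_k|\ge|y-\omega_k|/4$. By the reverse triangle inequality,
$$\|v_k\|_{L^2}\ge|1-t_k/y|\,\|v_{k-1}\|_{L^2}\ge\tfrac18|y-\omega_k|\,\|v_{k-1}\|_{L^2}.$$
Multiplying these bounds and using (8), we get
$$\|v_K\|_{L^2}\ge\big(\sqrt M/(16e^4)\big)^K.\tag{9}$$

• **Upper bound on the product.** Put $\widetilde X=(\tau/y)VXV^\top$. Since $V^\top(I-W_k\widetilde X)=(I-Y_kX/y)V^\top$, we have $v_K=V^\top P(\widetilde X)Vv_0$. Lemma 6 gives
$$\|v_K\|_{L^2}^2\le\mathbb E\,(13+16\|X\|)^{4K}.$$
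The standard Gaussian estimate $(\mathbb E\|G\|^p)^{1/p}\le C(\sqrt N+\sqrt p)$, together with $K\le N$, yields $\|v_K\|_{L^2}\le C_2^K$. The constant $C_2$ does not depend on $M$. Choosing $M>(16e^4C_2)^2$ contradicts (9).

Lemma 4 follows with $M_0=\max\{M,2/a\}$, where $a$ is the constant from Appendix E.1. ∎

## F Proof of Theorem 2

### F.1 Upper Bound

By [12], for every $n\ge2$ there is a polynomial $\sum_{j=0}^na_jz^j$ with $a_j=\pm1$ whose modulus on the unit circle lies between $c\sqrt n$ and $C\sqrt n$. As observed in [13], the associated circulant matrix has bounded condition number.

Take $n=s-1$ and $H_{ij}=a_{(i+j)\bmod s}$. This matrix is a row permutation of the circulant, and it is symmetric. For $s\le2$, use a symmetric Hadamard matrix. In all cases the extreme singular values of $H$ satisfy $\sigma_+/\sigma_-\le C$.

Use the pairs of weights $\lambda_jH,-\lambda_jH$ for $j=1,\dots,J$. With $Z=Q^{1/2}HQ^{1/2}$,
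$$P(Q)=Q^{-1/2}\prod_{j=1}^J(I-\lambda_j^2Z^2)\,Q^{1/2}.$$
The spectrum of $Z^2$ lies in $[(r\sigma_-)^2,(L\sigma_+)^2]$. As in [4, 7], let the numbers $\lambda_j^{-2}$ be the zeros of the degree-$J$ Chebyshev polynomial of this interval. Then
$$\|P(Q)\|\le2\sqrt\kappa\Big(\frac{\kappa'-1}{\kappa'+1}\Big)^J,\qquad\kappa'=\kappa\sigma_+/\sigma_-\le C\kappa.$$
This proves (a).

### F.2 Lower Bound

Normalize $L=1$. We may assume $\operatorname{Cvg}_{\mathcal Q}(K)\le1$, so that Lemma 7 applies. Put $E=e_1e_1^\top$ and $F=I-E$. We test the network on
$$Q=\xi E+tF,\qquad\xi,t\in[r,1].$$

Let $W_k^0$ be $W_k$ with its first diagonal entry set to zero, and let $P^0$ be the corresponding product. By (2), $\|W_k-W_k^0\|=\lambda_k\le\|W_k\|/\sqrt d$. Telescoping and Lemma 7 give
$$\|P(Q)-P^0(Q)\|\le\frac K{\sqrt d}\prod_k(1+2\|W_k\|)\le\frac{(6C_1K)^K}{\sqrt d}.\tag{10}$$

Expand $e_1^\top P^0(Q)e_1$. Its nonconstant terms have the form
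$$\pm\,e_1^\top W^0_{k_l}R_l\cdots W^0_{k_1}R_1e_1,\qquad R_i\in\{\xi E,\ tF\}.$$
We have $Fe_1=0$ and $EW_k^0E=0$. A nonzero term must therefore have $R_1=\xi E$, have $R_l=tF$, and contain no two consecutive factors $\xi E$. Hence
$$e_1^\top P^0(Q)e_1=1+\sum_{1\le a\le b\le K}c_{ab}\,\xi^at^b.\tag{11}$$

For $u\in[r^2,1]$, choose
$$t=\frac{u+r}{1+r},\qquad\xi=\frac ut.$$
Both quantities increase from $r$ to $1$, so $Q\in\mathcal H$. Since $\xi^at^b=u^at^{b-a}$, expression (11) becomes a polynomial in $u$ of degree at most $K$ with constant term $1$. By the extremal property of the Chebyshev polynomial $T_K$, its maximum modulus on $[r^2,1]$ is at least
$$T_K\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)^{-1}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^K.$$
Together with (10), this proves the inequality in (b).

Finally, $\log\frac{\kappa+1}{\kappa-1}\le4/\kappa$. If $K\le\frac18\kappa\log(1/\varepsilon)$, the main term is at least $\sqrt\varepsilon$. For sufficiently large $d$, the error (10) is less than $\sqrt\varepsilon-\varepsilon$ for all such $K$, and so $\operatorname{Cvg}_{\mathcal Q}(K)>\varepsilon$. ∎

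## G Limitations and Future Work

The single-scale law is complete on $\mathcal F$. On $\mathcal Q$, our lower bound leaves one case open: the dimension is below $C_0K_\star^5$ and every layer has large gain. For layer-wise scales, we determine the order only when the degree is sufficiently large, and the dependence on moderate $d$ remains open. The constant obtained from paving is very large, although Section 5 gives a small constant for dense Hadamard weights on $\mathcal Q$.

The results concern worst-case relative error, in exact arithmetic, for the undamped update on a given support. They do not cover support identification, a network trained for one fixed matrix, thresholds tuned to bounded signals, or damping $\delta<1$. The hard instances in Lemma 4 need not share the sparsity of the mask, although those in Lemma 3 do. Whether damping can bring the depth of a wide dense single-scale network below order $\kappa^2\log(1/\varepsilon)$ is left open.
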